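# Exact Error Exponents near Capacity for Abelian Group Codes on Nondegenerate Classical and Classical-Quantum Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error exponents of shifted group codes over an arbitrary finite Abelian group on memoryless classical and classical-quantum channels. The main result is a single-letter formula for the largest rate compatible with a given, sufficiently small, error exponent. No symmetry of the channel is needed. We assume that the output states are linearly independent and that all subcode dispersions are positive at every capacity-achieving choice of parameters. For positive definite states, the second assumption holds unless subgroups of smaller group exponent already attain the group capacity. For covariant channels, the formula holds up to an explicit critical value without these assumptions. Achievability holds for every channel and comes from a dimension-free one-shot bound. For the converse, we show that near capacity a code cannot profit from dependence among its coordinates. An example shows that neither linear independence nor the restriction to a neighborhood of capacity can be dropped.

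## I. Introduction

For codes without structural constraints, the best error exponent is known at all rates between the critical rate and capacity. The classical result is due to Gallager [2] and to Shannon, Gallager and Berlekamp [3]. For classical-quantum (CQ) channels, Dalai's sphere-packing bound [4] was matched by Renes [5] and by Li and Yang [6]. Cheng and Liu [7] then obtained a dimension-free one-shot bound.

Group codes can have a smaller capacity, as Ahlswede [8] and Ahlswede and Gemma [9] showed. Como and Fagnani [10] determined the capacity of Abelian group codes on symmetric classical channels, and Sahebi and Pradhan [11] treated general classical channels. Pang, Pradhan and Mahdavifar [1] gave one-shot bounds and a single-letter group capacity formula for CQ channels. Their decoder uses Sen's tilting method [13]; see also [14].

Less is known about exponents. The exponent of the average group code on a symmetric classical channel was found in [10]. Renes [12] showed that linear codes over prime fields attain the random coding exponent of symmetric CQ channels. On an asymmetric channel, the usual converse does not match these ensembles. It passes to a constant-composition subcode, whereas the error probability of a random group code is governed by codewords of atypical composition. A designed group code can suppress such codewords by making its coordinates dependent. A matching converse must show that this never pays, even when the rate is limited by a proper subcode.

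Our contributions are the following.

1. Theorem 3, the main result, determines the optimal rate at every sufficiently small error exponent, for every finite Abelian group. It assumes linearly independent outputs and positive subcode dispersions. The group capacity is the endpoint of this curve.
2. Theorem 4 gives the same formula for covariant channels, up to an explicit critical exponent.
3. Theorem 1 is a one-shot Gallager bound for group codes on any CQ channel, with a separate parameter for each subcode.

We also restate the capacity formula as a linear program (Theorem 2). This includes a repair: for noncyclic groups, the formula in [1] omits subgroups that can be optimal (Example 1).

The converse compares two effects of dependence. Dependence lowers the information carried by a subcode (Lemma 3). After passing to a suitable subgroup, it changes large-deviation probabilities by much less (Lemmas 4 and 5). An inequality obtained from linear programming duality then shows that the subcodes which limit the rate always register the loss (Lemma 6).

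Several tools come from earlier work. The ensemble and the genie-aided subcodes are those of [10], [11], [1]. Decoding eigenspaces in decreasing order of eigenvalue is due to Li [15]; see also [16]. Interpolation between Schatten norms was used for soft covering by Cheng and Gao [17]. The use of the Nussbaum–Szkoła inequality [18] for sphere packing follows [4]. Lemma 3 reverses Samorodnitsky's comparison of noise with random restrictions [19], using the coordinatewise argument of Polyanskiy and Wu [20]. Lemma 4 uses a random-cluster expansion [21].

Sections II and III give the definitions and the ensemble. Section IV contains the one-shot bounds, Section V the asymptotic results, and Section VI the examples. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Channel Model and Group Codes

Let $G$ be a nontrivial finite Abelian group, and let $m$ be the least positive integer with $mG=0$. A CQ channel assigns to each $x\in G$ a state $\rho_x$ on a finite-dimensional space $\mathcal B$. Classical channels correspond to diagonal states. For $x\in G^n$ we put $\rho_x=\bigotimes_i\rho_{x_i}$. Logarithms are natural, and operator powers are taken on supports.

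A *shifted group code* is a coset $\mathbb C=v+J$ of a subgroup $J\le G^n$. Its error probability $P_e(\mathbb C)$ is the minimum over POVMs of the probability of misidentifying a uniformly chosen codeword. We write $\pi_i$ and $\pi_T$ for coordinate projections.

### B. Definition of Achievability

As in [1], the *group capacity* $C$ is the supremum of the rates of shifted group codes with $P_e\to0$. Let $M(n,\epsilon)$ be the largest size of such a code with length $n$ and $P_e\le\epsilon$. For $E>0$ define
$$C(E)=\limsup_{n\to\infty}\frac1n\log M(n,e^{-nE}).$$
This is the reliability function of group codes, with the rate written as a function of the exponent. Our lower bounds on $C(E)$ also hold for the limit inferior.

### C. Gallager Functions of Cosets

Let $t$ be a coset of $H\le G$, let $L\le H$, and let $X$ be uniform on $t$, with channel output $B$. For $s\ge0$ put $\beta=1/(1+s)$ and
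$$\sigma_x=\Big(\frac1{|L|}\sum_{l\in L}\rho_{x+l}^{\beta}\Big)^{1/\beta},\qquad E_0(s;t,L)=-\log\mathbb E\operatorname{tr}\sigma_X. \tag{1}$$
The support of $\sigma_x$ is independent of $s$ and contains that of $\rho_x$. Hence $E_0$ is smooth in $s$. It vanishes at $s=0$, where its derivative is
$$I(t,L)=I(X;B\mid X+L).$$
The *dispersion* is $V(t,L)=-E_0''(0;t,L)$.

**Lemma 1.** *Fix $s>0$ and put $\psi(y)=\log\mathbb E\operatorname{tr}\rho_X^y\sigma_X^{1-y}$. Then*
$$\psi(\beta)=-E_0(s),\qquad \psi'(\beta)=(1+s)E_0'(s),\qquad E_0(s)-sE_0'(s)\ge0.$$
*Moreover, $V(t,L)\ge0$. If $L\ne0$ and the states are distinct and positive definite, then $V(t,L)>0$.*

**Proof.** Average over each coset of $L$ and apply Hölder's inequality. For $0<y\le1$ this gives
$$\psi(y)\le-yE_0(1/y-1)-(1-y)E_0(s),$$
with equality at $y=\beta$. The two sides therefore have the same derivative there, which proves the identities. The function $\psi$ is convex and $\psi(1)=0$. Thus $\psi(\beta)+(1-\beta)\psi'(\beta)\le0$, which is the inequality.

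For $s=0$, both sides of the Hölder bound vanish at $y=1$ and have derivative $I=I(t,L)$ there. Hence $V\ge\psi''(1)\ge0$. For positive definite states,
$$\psi''(1)=\mathbb E\operatorname{tr}\rho_X(\log\rho_X-\log\sigma_X-I)^2.$$
If this vanishes, then $\rho_x=e^I\sigma_x$ on $t$, so the states are constant on cosets of $L$. ∎

## III. Abelian Group Code Ensemble

### A. The Subgroups $H_\theta$

Let $\mathcal Q$ be the set of prime powers $q>1$ dividing $m$. Let $\Theta$ be the set of vectors $\theta=(\theta_q)_{q\in\mathcal Q}$ of positive integers with $\theta_q\mid q$, excluding the vector with $\theta_q=q$ for all $q$. For a finite Abelian group $H$ with $mH=0$, define
$$H[q]=\{h\in H:qh=0\},\qquad H_\theta=\sum_{q\in\mathcal Q}\theta_qH[q].$$
Every homomorphism $H\to H'$ maps $H_\theta$ into $H'_\theta$, and the construction commutes with direct sums. The all-ones vector gives $H_{\mathbf 1}=H$. Also $G_\theta\ne0$ for all $\theta\in\Theta$.

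For $r=(r_q)_{q\in\mathcal Q}$ put
$$\ell_\theta(r)=\sum_qr_q\log|(\mathbb Z_q)_\theta|,\qquad \ell(r)=\ell_{\mathbf 1}(r)=\sum_qr_q\log q.$$
If $J\cong\bigoplus_q\mathbb Z_q^{k_q}$, then $\log|J_\theta|=\ell_\theta(k)$.

### B. The Image Ensemble

Let $J=\bigoplus_q\mathbb Z_q^{k_q}$, and let $\Gamma$ be a finite Abelian group with $m\Gamma=0$. Choose $\phi\in\operatorname{Hom}(J,\Gamma)$ and $v\in\Gamma$ independently and uniformly. Encode $u\in J$ as $X_u=\phi(u)+v$.

The *class* of a nonzero $u\in J$ is the vector $\theta\in\Theta$ in which $\theta_q$ is the largest divisor of $q$ with $u_q\in\theta_q\mathbb Z_q^{k_q}$. An element of class $\theta$ lies in $J_\theta$. The generators of $\mathbb Z_q^{k_q}$ have independent uniform images in $\Gamma[q]$, so $\phi(u)$ is uniform on $\Gamma_\theta$.

Consequently, if $u-u'$ has class $\theta$, then $X_u$ and $X_{u'}$ are independent uniform elements of a common, uniformly chosen coset of $\Gamma_\theta$.

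## IV. One-shot Classical-Quantum Group Coding

In this section $\{\rho_x\}_{x\in\Gamma}$ is any CQ channel on $\Gamma$.

### A. Achievability

**Theorem 1.** *Averaged over the ensemble, the minimum error probability of the encoder $u\mapsto X_u$ is at most*
$$2304\cdot2^{|\mathcal Q|}|\Theta|\sum_{\theta:\,J_\theta\ne0}\ \min_{0\le s\le1}|J_\theta|^s\,e^{-E_0(s;\Gamma,\Gamma_\theta)}. \tag{2}$$

The proof is in Appendix A. A noninjective encoder has error probability at least $1/2$. Hence, whenever (2) is below $1/2$, it is met by a shifted group code of size $|J|$.

### B. Converse

**Lemma 2.** *Let $X$ be uniform on a coset $\mathbb C$ of $J\le\Gamma$, and let $K\le J$. Let $\sigma_x\ge0$ be operators and $\Pi_x$ projections commuting with them, both constant on cosets of $K$. Write $\rho_x=\sum_aaP_{x,a}$ and $\sigma_x=\sum_bbQ_{x,b}$ for the spectral decompositions. For every $\gamma>0$,*
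$$P_e(\mathbb C)+\frac{\gamma}{|K|}\,\mathbb E\operatorname{tr}\Pi_X\sigma_X\ \ge\ \frac12\,\mathbb E\sum_{a,b}\min(a,\gamma b)\operatorname{tr}(P_{X,a}Q_{X,b}\Pi_X). \tag{3}$$

**Proof.** For positive operators $\rho=\sum aP_a$ and $\sigma=\sum bQ_b$ and any $0\le\Lambda\le\mathrm{id}$, the Nussbaum–Szkoła inequality [18] states that
$$\operatorname{tr}\rho(\mathrm{id}-\Lambda)+\operatorname{tr}\sigma\Lambda\ge\tfrac12\sum_{a,b}\min(a,b)\operatorname{tr}P_aQ_b.$$
Apply it to $\rho_x$, $\gamma\Pi_x\sigma_x$ and the decoding operator $\Lambda_x$. Then average over $x$, using $\sum_{x\in y+K}\Lambda_x\le\mathrm{id}$ for each coset. ∎

## V. Group Coding in the Asymptotic Regime

Let $\mathcal T$ be the set of all cosets of all subgroups of $G$. For a coset $t$ of $H$, abbreviate $I(t,H_\theta)$ to $I(t,\theta)$, and likewise for $E_0$ and $V$. Below, $r\ge0$ and $\alpha$ is a probability distribution on $\mathcal T$.

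For an array $R=(R_{t,\theta})$, define the linear program
$$\mathrm{LP}(R)=\max_{r,\alpha}\Big\{\ell(r):\ \ell_\theta(r)\le\sum_t\alpha_tR_{t,\theta}\ \text{ for all }\theta\in\Theta\Big\}.$$
For $E>0$, let $C^*(E)$ be the supremum of $\ell(r)$ over the pairs $(r,\alpha)$ such that
$$\max_{0\le s\le1}\Big[\sum_t\alpha_tE_0(s;t,\theta)-s\,\ell_\theta(r)\Big]\ge E\qquad\text{whenever }\ell_\theta(r)>0. \tag{4}$$

### A. Achievable Exponents and the Group Capacity

**Theorem 2.** *For every $G$ and every CQ channel, $C(E)\ge C^*(E)$ for all $E>0$, and*
$$C=\lim_{E\downarrow0}C^*(E)=\mathrm{LP}(I).$$

**Proof.** *Achievability.* Let $(r,\alpha)$ satisfy (4), and fix $\delta\in(0,1)$. Choose cosets $t_i=v_i+H_i$ whose empirical distribution tends to $\alpha$. Apply Theorem 1 with $\Gamma=\prod_iH_i$, the channel $x\mapsto\rho_{v+x}$, and $k_q=\lfloor(1-\delta)nr_q\rfloor$. Since $E_0$ is additive, every term of (2) has exponent strictly greater than $E$. Thus $C(E)\ge C^*(E)$.

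If $(r,\alpha)$ is feasible for $\mathrm{LP}(I)$, then $((1-\delta)r,\alpha)$ satisfies (4) for some $E>0$. Hence $C\ge\lim_{E\downarrow0}C^*(E)\ge\mathrm{LP}(I)$.

*Converse.* Let $\mathbb C=v+J$ with $J\cong\bigoplus_q\mathbb Z_q^{k_q}$. Put $H_i=\pi_iJ$ and $t_i=v_i+H_i$. The *profile* of the code is $(r,\alpha)$, where $r=k/n$ and $\alpha$ is the empirical distribution of the $t_i$.

Fix $\theta$. Let $\omega_x$ be the average output state over $x+J_\theta$, and let $\sigma_x$ be the average over $x+\prod_i(H_i)_\theta$. For $X$ uniform on $\mathbb C$,
$$\sum_iI(t_i,\theta)=\mathbb E D(\rho_X\|\sigma_X)=I(X;B^n\mid X+J_\theta)+\mathbb E D(\omega_X\|\sigma_X).$$
If $P_e\to0$, Fano's inequality and the Holevo bound give
$$\log|J_\theta|\le\sum_iI(t_i,\theta)-\mathbb E D(\omega_X\|\sigma_X)+o(n). \tag{5}$$
So every limit point of the profiles is feasible for $\mathrm{LP}(I)$. ∎

### B. Channels without Symmetry

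The following is the main result.

**Theorem 3.** *Let $G$ be any finite Abelian group. Assume that*

- *(A1) the states $\rho_x$, $x\in G$, are linearly independent;*
- *(A2) every optimal pair $(r,\alpha)$ of $\mathrm{LP}(I)$ satisfies $\sum_t\alpha_tV(t,\theta)>0$ for all $\theta\in\Theta$.*

*Then there is $E_1>0$ such that*
$$C(E)=C^*(E)\qquad\text{for }0<E\le E_1.$$

The proof is in Appendices B–D.

**Remark 1.** Condition (A1) holds for almost every CQ channel with $(\dim\mathcal B)^2\ge|G|$. It also holds for almost every classical channel with at least $|G|$ outputs.

**Remark 2.** Suppose that the states are also positive definite. By Lemma 1, (A2) can fail only if $H_\theta=0$ for some $\theta$ and all subgroups $H$ used by an optimal $\alpha$. Choose $q$ with $\theta_q\ne q$. These subgroups then have no element of order $q$, so a common proper divisor of $m$ annihilates them.

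Thus (A2) holds unless codes annihilated by a proper divisor of $m$ attain the group capacity. In particular, it always holds for such states when $G=\mathbb Z_p^k$. We do not determine $C(E)$ in general when (A2) fails, although Example 2 does so for $\mathbb Z_4$ with such states.

### C. Covariant Channels

A channel is *covariant* if for each $g\in G$ there is a unitary $U_g$ with $\rho_{x+g}=U_g\rho_xU_g^*$ for all $x$. Put
$$E_{\rm cr}=\min_{\theta:\,I(G,\theta)>0}\ \max_{0\le s\le1}\big[E_0(s;G,\theta)-sE_0'(s;G,\theta)\big].$$
This is positive whenever the corresponding dispersions $V(G,\theta)$ are positive.

**Theorem 4.** *For a covariant channel, $C(E)=C^*(E)$ for $0<E\le E_{\rm cr}$. In (4) one may take $\alpha$ concentrated on $t=G$.*

The proof is in Appendix C.

## VI. Examples

**Example 1 (all subgroups are needed).** Let $G=\mathbb Z_2^2$, with $\rho_{00}=|0\rangle\langle0|$, $\rho_{11}=|1\rangle\langle1|$ and $\rho_{01}=\rho_{10}=\mathrm{id}/2$. The subgroup $\{00,11\}$ carries one bit without error.

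In these coordinates, the formula of [1, Theorems 7 and 8] uses only cosets of $G$, of the two axes, and of $0$. Their mutual informations are $1/2$, about $0.311$, and $0$ bits. That formula therefore gives at most half a bit.

**Example 2 (quaternary inputs).** Let $G=\mathbb Z_4$, with linearly independent positive definite states. Put
$$\Phi(t,L)=\sup_{0<s\le1}\frac{E_0(s;t,L)-E}{s}.$$
Write $\Phi_4=\Phi(G,G)$, $\Phi_2=\Phi(G,2G)$, $\Phi_{02}=\Phi(2G,2G)$ and $\Phi_{13}=\Phi(1+2G,2G)$. Then, for all sufficiently small $E$,
$$C(E)=\max\big\{\min\{\Phi_4,2\Phi_2\},\ \Phi_{02},\ \Phi_{13}\big\}. \tag{6}$$
As $E\downarrow0$, this tends to the capacity $\max\{\min\{I_4,I_2+I_2'\},I_2,I_2'\}$ found in [1]. Here $I_4,I_2,I_2'$ are the limits of $\Phi_4,\Phi_{02},\Phi_{13}$.

To prove (6), note that the subcodes are $J$, $J[2]$ and $2J$, and that $|J|=|J[2]|\,|2J|$. The first constraint in (4) gives $C^*(E)\le\max\{\Phi_4,\Phi_{02},\Phi_{13}\}$. The other two together give $C^*(E)\le\max\{2\Phi_2,\Phi_{02},\Phi_{13}\}$. Free codes on $G$ and binary codes on the two cosets of $2G$ attain the smaller of these bounds. So $C^*(E)$ equals the right side of (6).

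If $I_4>\max\{I_2,I_2'\}$, Theorem 3 applies by Remark 2. Otherwise, every optimal $\alpha$ still has positive dispersion for $\theta=\mathbf 1$. Inequality (17) of Appendix D for this $\theta$ gives $C(E)\le\max\{\Phi_4,\Phi_{02},\Phi_{13}\}$. This proves (6), because $I_4<I_2+I_2'$ implies $\Phi_4<2\Phi_2$ for small $E$.

**Example 3 (dependence can help).** Let $G=\mathbb Z_5$, and consider the binary-output channel
$$W(0|x)=\tfrac12(1+z_x),\qquad z_x=\tfrac12\cos(2\pi x/5).$$
Let $I$ and $V$ be its mutual information and dispersion under uniform input. For a classical channel, $V$ is the variance of the information density. The output is uniform, and the information density has conditional mean
$$f(x)=\sum_{k\ge1}\frac{z_x^{2k}}{2k(2k-1)}.$$
The Fourier coefficients of $f$ satisfy $\hat f(\pm1)>0$ and $\hat f(\pm2)>0$.

Now send the pair $(x,2x+1)$. Since $\mathbb E z_Xz_{2X+1}=0$, the two outputs remain independent. The resulting channel has mutual information $2I$ and dispersion
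$$V_2=2V+2\operatorname{Cov}\big(f(X),f(2X+1)\big)=2V-2\hat f(1)\hat f(2)<2V.$$
Its shifted group codes are shifted group codes for $W$ of twice the length. By Theorem 2 and Taylor expansion,
$$C(E)\ge I-\sqrt{V_2E}+O(E),\qquad C^*(E)=I-\sqrt{2VE}+O(E).$$
Hence $C(E)>C^*(E)$ for all small $E$, although (A2) holds. So (A1) cannot be dropped.

Next fix such an $E$, as small as desired. With probability $\epsilon$, replace the output by that of a channel with positive entries and independent rows, on a disjoint output alphabet. Now (A1) and (A2) both hold. By continuity, the strict inequality at $E$ persists for small $\epsilon$. Thus Theorem 3 cannot be extended to all rates above the critical rate.

## Appendix

### A. Proof of Theorem 1

Put $\lambda_j=24^{-j}$. Let $P_x^j$ be the spectral projection of $\rho_x$ for eigenvalues greater than $\lambda_j$. Let $O^j$ be the block matrix indexed by $J$ with off-diagonal blocks $P^j_{X_u}P^j_{X_{u'}}$ and zero diagonal blocks.

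Define $h(x)=x^2$ for $|x|\le1$ and $h(x)=2|x|-1$ otherwise. This function is convex, and $h(x)\le2|x|^p$ for $1\le p\le2$.

**Step 1: The decoder.** We show that for each fixed encoder there is a POVM with
$$\sum_u\operatorname{tr}\rho_{X_u}(\mathrm{id}-\Lambda_u)\le576\sum_{j\ge1}\lambda_j\operatorname{tr}h(O^j). \tag{7}$$
The spaces $\mathcal E_j=\bigoplus_u\operatorname{ran}P^j_{X_u}$ increase from $\mathcal E_0=0$ to $\mathcal E=\bigoplus_u\operatorname{supp}\rho_{X_u}$. Embed $\mathcal B$ in a space $\mathcal B'$ of dimension at least $\dim\mathcal E$. Let $S_j:\mathcal E_j\to\mathcal B'$ be the sum of the inclusions, so that $S_j^*S_j=\mathrm{id}+O^j$ on $\mathcal E_j$.

Choose an isometry $W_j$ with $S_j=W_j|S_j|$. Since $(\sqrt{1+x}-1)^2\le h(x)$ for $x\ge-1$,
$$\delta_j^2:=\|W_j-S_j\|_2^2\le\operatorname{tr}h(O^j).$$

We construct isometries $U_j:\mathcal E_j\to\mathcal B'$, each extending the previous one. Put $e_j=\|U_j-S_j\|_2$. Given $U_{j-1}$, let $\Pi$ project onto its range. Let $W'$ and $W''$ be the restrictions of $W_j$ to $\mathcal E_j\ominus\mathcal E_{j-1}$ and $\mathcal E_{j-1}$. Their ranges are orthogonal, so
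$$\|\Pi W'\|_2=\|(U_{j-1}-W'')^*W'\|_2\le e_{j-1}+\delta_j.$$
Write $Z=(\mathrm{id}-\Pi)W'=U'|Z|$, where $U'$ is an isometry with $\Pi U'=0$. Then
$$\|U'-W'\|_2^2=2\operatorname{tr}(\mathrm{id}-|Z|)\le2\operatorname{tr}(\mathrm{id}-Z^*Z)=2\|\Pi W'\|_2^2.$$
Extend $U_{j-1}$ by $U'$. This gives $e_j\le(1+\sqrt2)(e_{j-1}+\delta_j)$, and so $e_j^2\le12(e_{j-1}^2+\delta_j^2)$. Multiplying by $\lambda_j$ and summing,
$$\sum_j\lambda_je_j^2\le24\sum_j\lambda_j\delta_j^2.$$

Let $U$ and $S$ be the final maps on $\mathcal E$. Let $\Lambda_u$ be the compression to $\mathcal B$ of the projection onto the image under $U$ of the $u$th summand. These operators sum to at most the identity, and we complete them arbitrarily to a POVM.

A unit eigenvector $\varphi$ in the $u$th summand is misidentified with probability at most $\|(U-S)\varphi\|^2$. The eigenvalues that enter at level $j$ are at most $\lambda_{j-1}=24\lambda_j$. The left side of (7) is therefore at most $24\sum_j\lambda_je_j^2$, which proves (7).

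**Step 2: One class of differences.** Write $O^j=\sum_\theta O^j_\theta$, where $O^j_\theta$ keeps the blocks for which $u-u'$ has class $\theta$. This matrix is Hermitian, and it vanishes if $J_\theta=0$. Fix $j$ and $\theta$, and let $\bar P^j_x$ be the average of $P^j$ over $x+\Gamma_\theta$. With $X$ uniform on $\Gamma$, we claim that
$$\mathbb E\operatorname{tr}|O^j_\theta|^p\le2^{|\mathcal Q|}\,|J|\,|J_\theta|^{p-1}\,\mathbb E\operatorname{tr}(\bar P^j_X)^p\qquad(1\le p\le2). \tag{8}$$

Put $w_x=(\bar P_x^j)^{-1/2}P_x^j$. The average of $w_xw_x^*$ over each coset of $\Gamma_\theta$ is a projection. Let $Z$ be an operator-valued function that is constant on these cosets. Define $\mathcal M(Z)$ to have block $w_{X_u}^*Z(X_u)w_{X_{u'}}$ when $u-u'$ has class $\theta$, and zero otherwise. The map $\mathcal M$ is linear, and $\mathcal M(\bar P^j)=O^j_\theta$.

The conditional independence in Section III-B gives
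$$\mathbb E\|\mathcal M(Z)\|_2^2\le|J|\,|J_\theta|\,\mathbb E\|Z(X)\|_2^2.$$

For the trace norm, inclusion–exclusion expresses the indicator of class $\theta$ as a signed sum of at most $2^{|\mathcal Q|}$ indicators of subgroups of $J_\theta$. Each subgroup contributes a matrix that is block diagonal over its cosets. A block has the form $Y^*ZY$, where $Y$ is the row of the operators $w_{X_u}$ on that coset.

Factor $Z=Z_1Z_2$ with $\|Z_1\|_2^2=\|Z_2\|_2^2=\|Z\|_1$. Then
$$\|Y^*ZY\|_1\le\frac12\sum_u\big(\|Z_1^*w_{X_u}\|_2^2+\|Z_2w_{X_u}\|_2^2\big).$$
Summing over the blocks and taking expectations gives
$$\mathbb E\|\mathcal M(Z)\|_1\le2^{|\mathcal Q|}|J|\,\mathbb E\|Z(X)\|_1.$$

By the Riesz–Thorin theorem for tracial $L_p$ spaces [22], a linear map with norms $N_1$ on $L_1$ and $N_2$ on $L_2$ has norm at most $N_1^{2/p-1}N_2^{2-2/p}$ on $L_p$. This proves (8).

**Step 3: Summation.** Choose $p_\theta=1+s_\theta\in[1,2]$ separately for each class. Convexity of $\operatorname{tr}h$ gives
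$$\operatorname{tr}h(O^j)\le2|\Theta|\sum_\theta\operatorname{tr}|O^j_\theta|^{p_\theta}.$$
For positive operators, $\sum_j\operatorname{tr}Z_j^p\le\operatorname{tr}(\sum_jZ_j)^p$ [23]. Also, summing a geometric series on each eigenspace,
$$\sum_j\lambda_j^{1/p}P_x^j\le(1-24^{-1/p})^{-1}\rho_x^{1/p}.$$
Since $(1-24^{-1/p})^{-p}\le2$, these two facts give
$$\sum_j\lambda_j\,\mathbb E\operatorname{tr}(\bar P_X^j)^p\le2e^{-E_0(p-1;\Gamma,\Gamma_\theta)}.$$
Combine this with (7) and (8), and divide by $|J|$. ∎

### B. Dependence among Coordinates

From now on we assume (A1), except in the proof of Theorem 4. The letters $A$ and $c$ denote positive constants that depend only on the channel and may change from line to line. The random set $T_\tau\subseteq\{1,\dots,n\}$ contains each index independently with probability $\tau$.

For a subgroup $K\le\prod_iL_i$ with $L_i\le G$, define its *deficiency*
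$$d(K|L)=\mathbb E\Big[\sum_{i\in T_\mu}\log|L_i|-\log|\pi_{T_\mu}K|\Big]\ge0,$$
where $\mu$ is the constant fixed in the next lemma.

Let $\sigma_{i,x}$ be the operator (1) for $L_i$, and put $\sigma_x=\bigotimes_i\sigma_{i,x_i}$. Let $\omega_{i,x}$ be the state proportional to $\sigma_{i,x}^{(1-\beta)/2}\rho_x^\beta\,\sigma_{i,x}^{(1-\beta)/2}$.

**Lemma 3.** *There are $\mu\in(0,1)$ and $c>0$ such that the following holds for all sufficiently small $s\ge0$. Let $y\in G^n$, let $\hat\sigma=\sigma_y/\operatorname{tr}\sigma_y$, and let $\omega$ be any mixture of the states $\bigotimes_i\omega_{i,x_i}$ with $x\in y+K$. Then*
$$D(\omega\|\hat\sigma)\ge c\,d(K|L),\qquad \omega\le(2|G|)^n\hat\sigma.$$

**Proof.** By (1), the $i$th factor of $\hat\sigma$ equals $\sum_{x\in y_i+L_i}p_i(x)\omega_{i,x}$, where $p_i(x)\propto\operatorname{tr}\rho_x^\beta\sigma_{i,x}^{1-\beta}$. As $s\to0$, the distribution $p_i$ tends to the uniform one and $\omega_{i,x}\to\rho_x$. So $p_i(x)\ge1/(2|G|)$ for small $s$, which proves the operator inequality.

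Measure each output with a fixed informationally complete POVM, and let $W_i(\cdot|x)$ be the outcome distribution of $\omega_{i,x}$. By (A1), for small $s$ and every distribution $P$ on $y_i+L_i$,
$$\|PW_i-p_iW_i\|_1\ge c\|P-p_i\|_1.$$
We also have $D(P\|p_i)\le2|G|\,\|P-p_i\|_1^2$. Pinsker's inequality therefore gives a constant $\mu\in(0,1)$ with
$$D(PW_i\|p_iW_i)\ge\mu D(P\|p_i).$$

Let $X$ have the mixing distribution of $\omega$, and let $Y_i$ be the $i$th outcome. Let $Z$ be any collection of inputs and outcomes at other coordinates, with reference law $Q$. The chain rule gives
$$D(P_{Y_iZ}\|p_iW_i\times Q)\ge(1-\mu)D(P_Z\|Q)+\mu D(P_{X_iZ}\|p_i\times Q).$$
Apply this to each coordinate in turn. With $T=T_\mu$ and $p_T=\prod_{i\in T}p_i$, data processing yields
$$D(\omega\|\hat\sigma)\ge\mathbb E\,D(P_{X_T}\|p_T)\ge-\mathbb E\log p_T\big(\pi_T(y+K)\big).$$

For $i\in T$ put $K_i=\pi_i(K\cap\ker\pi_{\{j\in T:\,j<i\}})$, and let $N_T$ count the indices with $K_i\ne L_i$. Given the earlier coordinates, the $i$th coordinate is confined to a coset of $K_i$. Hence
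$$p_T(\pi_T(y+K))\le\Big(1-\frac1{2|G|}\Big)^{N_T}.$$
Finally, $|\pi_TK|=\prod_{i\in T}|K_i|$, so $d(K|L)\le\log|G|\;\mathbb EN_T$. ∎

For $X$ uniform on a coset of $J'\le G^n$, define
$$\nu_i(\tau)=\Pr\{X_i\text{ is not independent of }X_{T_\tau\setminus\{i\}}\},\qquad\nu(\tau)=\sum_i\nu_i(\tau).$$
The probability is over $T_\tau$. The variable $X_i$ is independent of $X_S$ exactly when $\pi_i(J'\cap\ker\pi_S)=\pi_iJ'$. Thus $\nu$ depends only on $J'$, and it is nondecreasing in $\tau$.

**Lemma 4.** *For functions $f=(f_i)$, put*
$$\Lambda(f)=\log\mathbb Ee^{\sum_if_i(X_i)},\qquad\Lambda_0(f)=\sum_i\log\mathbb Ee^{f_i(X_i)}.$$
*Suppose that $|f_i|\le\epsilon$ for all $i$ and that $\tau=e^{2\epsilon}-1\le1$. Then the derivative of $\Lambda-\Lambda_0$ at $f$, in any direction $g$ with all $|g_i|\le1$, has absolute value at most $8\nu(\tau)$.*

**Proof.** Write $e^{f_j}=e^{-\epsilon}(1+w_j)$ with $0\le w_j\le\tau$. Fix $i$, and tilt the law of $X$ by $\prod_{j\ne i}e^{f_j(X_j)}$. Expanding the product represents this law as a mixture over sets $S\not\ni i$. The component for $S$ is tilted by $\prod_{j\in S}w_j(X_j)$ and has weight proportional to $\mathbb E\prod_{j\in S}w_j(X_j)$.

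Adding an index multiplies this weight by at most $\tau$. Every conditional inclusion probability is therefore at most $\tau$, and $S$ is stochastically dominated by $T_\tau\setminus\{i\}$. In the component for $S$, the variable $X_i$ remains uniform if it was independent of $X_S$. So its tilted law is within total variation distance $\nu_i(\tau)$ of uniform.

Now tilt both this law and the uniform law by $e^{f_i}$. The two means of $g_i$ differ by at most $4e^{2\epsilon}\nu_i(\tau)\le8\nu_i(\tau)$. The derivative in question is the sum of these differences. ∎

**Lemma 5.** *Let $J\le G^n$, $H_i=\pi_iJ$ and $d=d(J|H)$. For every sufficiently small $\kappa>0$ there is $J'\le J$ such that, with $H_i'=\pi_iJ'$ and $N=\#\{i:H_i'\ne H_i\}$,*
$$N\le Ad,\qquad\log|J/J'|\le A\kappa d,\qquad\nu(\tau)\le A\tau d/\kappa\quad(\tau\le\mu/4).$$
*Here $\nu$ refers to $J'$.*

**Proof.** Start with $J'=J$. As long as some $J''\le J'$ satisfies
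$$\log|J'/J''|<\kappa\,\#\{i:\pi_iJ''\ne\pi_iJ'\},$$
replace $J'$ by $J''$. Each coordinate projection shrinks at most $\log_2|G|$ times. The process thus ends with $\log|J/J'|\le\kappa N\log_2|G|$.

Since $|\pi_TJ|\le|\pi_TJ'|\,|J/J'|$,
$$d\ge\mu N\log2+d(J'|H')-\log|J/J'|.$$
For small $\kappa$ this proves the first two bounds, and also $d(J'|H')\le d$.

Give the indices independent uniform labels in $[0,1]$, and apply the entropy chain rule in the order of the labels. A nonzero $I(X_i;X_S)$ is the logarithm of a subgroup index, so it is at least $\log2$. Therefore
$$d(J'|H')\ge\log2\int_0^\mu\nu(w)\,dw\ge\frac{\mu\log2}2\,\nu(\mu/2). \tag{9}$$

Applying the stopping condition to $J''=J'\cap\ker\pi_S$ shows that at most $|S|\log|G|/\kappa$ coordinates depend on $X_S$.

Couple $S=T_\tau\subseteq T=T_{\mu/2}$. Let $T^*$ consist of those $i\in T$ for which $X_i$ depends on $X_{T\setminus\{i\}}$. The coordinates in $T\setminus T^*$ are jointly independent of $X_{T^*}$. Hence any $i\in T\setminus S$ that depends on $X_S$ lies in $T^*$ and already depends on $X_{S\cap T^*}$. There are at most $|S\cap T^*|\log|G|/\kappa$ such indices. Taking expectations,
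$$(\mu/2-\tau)\,\nu(\tau)\le\frac{\log|G|}{\kappa}\,\tau\,\nu(\mu/2).$$
Together with (9), this proves the last bound. ∎

For a code $v+J$, let $d_\theta$ be the deficiency of $J_\theta$ in $\prod_i(H_i)_\theta$, and put $\xi_\theta=d_\theta/n$. Let $\delta_0=\frac12\min_\theta I(G,\theta)$, which is positive by (A1).

**Lemma 6.** *Let $(r,\alpha,\xi)$ be the profile and normalized deficiencies of a code, or a limit of these. Suppose that $|R_{t,\theta}-I(t,\theta)|\le\delta_0$ for all $t,\theta$. Suppose also that, for some $\epsilon\ge0$ and $0<c\le1$,*
$$\ell_\theta(r)\le\sum_t\alpha_tR_{t,\theta}+\epsilon\,\xi_{\mathbf 1}-c\,\xi_\theta\qquad\text{for all }\theta. \tag{10}$$
*Then $\ell(r)\le\mathrm{LP}(R)-(c-A\epsilon)\xi_{\mathbf 1}$.*

**Proof.** The program is bounded, and it is feasible with $r=0$ and $t=G$. By duality there are $\lambda_\theta\ge0$ such that
$$\sum_\theta\lambda_\theta R_{t,\theta}\le\mathrm{LP}(R)\quad\text{for all }t,\qquad\sum_\theta\lambda_\theta\ell_\theta(r')\ge\ell(r')\quad\text{for all }r'\ge0.$$
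Taking $t=G$ gives $\sum_\theta\lambda_\theta\le A$. The second condition says that *every* finite Abelian group $M$ with $mM=0$ satisfies
$$\sum_\theta\lambda_\theta\log|M_\theta|\ge\log|M|. \tag{11}$$

Fix $T$, and put $\Gamma=\prod_{i\in T}H_i$ and $M=J\cap\ker\pi_T$. Since $M_\theta\le J_\theta\cap M$, we have $|\pi_TJ_\theta|\le|J_\theta|/|M_\theta|$. Applying (11) to both $\Gamma$ and $M$,
$$\sum_\theta\lambda_\theta\log\frac{|\Gamma_\theta|}{|\pi_TJ_\theta|}\ \ge\ \log\frac{|\Gamma|}{|\pi_TJ|}-\Big(\sum_\theta\lambda_\theta\log|J_\theta|-\log|J|\Big).$$
Average over $T=T_\mu$ and divide by $n$. With $\varrho=\sum_\theta\lambda_\theta\ell_\theta(r)-\ell(r)\ge0$, we obtain
$$\sum_\theta\lambda_\theta\xi_\theta\ge\xi_{\mathbf 1}-\varrho.$$
This inequality passes to limits. Multiplying (10) by $\lambda_\theta$ and summing now gives
$$\ell(r)+\varrho\le\mathrm{LP}(R)+A\epsilon\,\xi_{\mathbf 1}-c\,\xi_{\mathbf 1}+c\varrho.$$
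The claim follows because $c\le1$. ∎

### C. Sphere Packing for a Subcode and Proof of Theorem 4

Let $\mathbb C'$ be a coset of $J'\le G^n$, with coordinate ranges $t_i'$. Let $K\le J'$ and $\pi_iK\le L_i\le\pi_iJ'$. Put $F(s)=\sum_iE_0(s;t_i',L_i)$.

**Lemma 7.** *There are constants $A_0,A_1,c>0$ with the following property. Let $s_0>0$ be sufficiently small, put $\nu=\nu(A_0s_0)$, and let $n$ be large enough in terms of $s_0$ and the channel. For each $s\in(0,s_0]$, at least one of the following holds:*
$$-\log P_e(\mathbb C')\le F(s)-sF'(s)+A_1s\nu+A_1n^{2/3}, \tag{12}$$
$$\log|K|\le F'(s)+A_1\nu-c\,d(K|L)+A_1n^{2/3}. \tag{13}$$

**Proof.** Let $X$ be uniform on $\mathbb C'$. The operator $\sigma_x$ is constant on cosets of $K$.

**Step 1: Concentration.** Put $f_i^y(x)=\log\operatorname{tr}\rho_x^y\sigma_{i,x}^{1-y}$. This vanishes at $y=1$, and its first two derivatives in $y$ are bounded by $A$. Let $\Psi(y)=\Lambda(f^y)$ and $\Psi_0(y)=\Lambda_0(f^y)$. For a suitable $A_0$, Lemma 4 gives
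$$|\Psi'(y)-\Psi_0'(y)|\le A\nu\qquad(|y-1|\le2s_0).$$
Also $|\Psi_0''|\le An$. By Lemma 1, $\Psi_0(\beta)=-F(s)$ and $\Psi_0'(\beta)=z:=(1+s)F'(s)$.

Integrate the derivative bound from $y=1$. Likewise, apply Lemma 4 along the segment from $0$ to the functions $\log\operatorname{tr}\sigma_{i,x}$, which are bounded by $As$. We get
$$\Psi(\beta)\ge-F(s)-As\nu,\qquad\log\mathbb E\operatorname{tr}\sigma_X\le-F(s)+As\nu. \tag{14}$$

Define a probability law on triples with $x\in\mathbb C'$ and $a,b>0$ by
$$\mathbb P(x,a,b)=\frac{e^{-\Psi(\beta)}}{|\mathbb C'|}\,a^\beta b^{1-\beta}\operatorname{tr}(P_{x,a}Q_{x,b}).$$
Put $Z=\log(a/b)$. For $w=\pm n^{-1/2}$,
$$\log\mathbb E_{\mathbb P}e^{w(Z-z)}=\Psi(\beta+w)-\Psi(\beta)-wz\le A|w|\nu+A.$$
With $\Delta=A\nu+n^{2/3}$, Markov's inequality gives $\mathbb P(|Z-z|>\Delta)\le2e^{A-n^{1/6}}$.

**Step 2: The projections.** On each coset $y+K$ in $\mathbb C'$, let $\omega$ be the state proportional to
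$$\sum_{x\in y+K}\sigma_y^{(1-\beta)/2}\rho_x^\beta\,\sigma_y^{(1-\beta)/2}.$$
Let $\tilde\omega$ be its pinching by the eigenspaces of $\hat\sigma=\sigma_y/\operatorname{tr}\sigma_y$. Pinching lowers the relative entropy to $\hat\sigma$ by at most the logarithm of the number of eigenspaces [24]. That number is at most $(n+1)^A$. By Lemma 3,
$$D':=D(\tilde\omega\|\hat\sigma)\ge c\,d(K|L)-A\log(n+1).$$

The states $\tilde\omega$ and $\hat\sigma$ commute. Under $\tilde\omega$, their log-likelihood ratio has mean $D'\ge0$ and is at most $n\log(2|G|)$. Let $\Pi_y$ project onto the event that it is at least $D'-1$. Then $\Pi_y$ commutes with $\sigma_y$, and
$$\operatorname{tr}\Pi_y\omega=\operatorname{tr}\Pi_y\tilde\omega\ge\frac1{An},\qquad\operatorname{tr}\Pi_y\hat\sigma\le e^{1-D'}.$$

Refine $\mathbb P$ by splitting $Q_{x,b}$ into $Q_{x,b}\Pi_x$ and $Q_{x,b}(\mathrm{id}-\Pi_x)$. Given the coset, the first part has probability $\operatorname{tr}\Pi_y\omega$. For large $n$, its intersection with $\{|Z-z|\le\Delta\}$ therefore has probability at least $1/(An)$.

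**Step 3: Conclusion.** Apply Lemma 2 with $\gamma=e^{z+\Delta}$. When $|Z-z|\le\Delta$,
$$\min(a,\gamma b)=a\ge a^\beta b^{1-\beta}e^{(1-\beta)(z-\Delta)}.$$
Since $(1-\beta)z=sF'(s)$, the right side of (3) is, by (14), at least
$$\exp\{-F(s)+sF'(s)-As\nu-An^{2/3}\}.$$
The second term on the left side of (3) is at most
$$\exp\{-F(s)+(1+s)F'(s)-\log|K|-c\,d(K|L)+A\nu+An^{2/3}\}.$$
One of the two terms on the left is at least half the right side. The two cases give (12) and (13). ∎

**Proof of Theorem 4.** Take a sequence of codes $v+J$ with $P_e\le e^{-nE}$ whose rates tend to $C(E)$ and whose profiles converge to $(r,\alpha)$. If $I(G,\theta)=0$, the states are constant on cosets of $G_\theta$, and (5) gives $\ell_\theta(r)=0$.

Otherwise, take $K=J_\theta$, $L_i=G_\theta$ and $F(s)=nE_0(s;G,\theta)$. By covariance, $f_i^y(x)$ and $\operatorname{tr}\sigma_{i,x}$ do not depend on $x$, so $\Psi=\Psi_0$. Steps 1 and 3 above then apply for every $s\in(0,1]$, with $\Pi_x=\mathrm{id}$ and without (A1). They give (12) or (13), with $\nu$ and $d(K|L)$ replaced by zero.

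Let $s_\theta\in(0,1]$ be the smallest root of $E_0(s)-sE_0'(s)=E$. For $s<s_\theta$, inequality (12) fails for large $n$, so $\ell_\theta(r)\le E_0'(s)$. Letting $s\uparrow s_\theta$ gives
$$E_0(s_\theta;G,\theta)-s_\theta\ell_\theta(r)\ge E.$$
Thus $r$ satisfies (4) with the point mass at $G$. Theorem 2 gives the reverse inequality. ∎

### D. Proof of Theorem 3

We first fix a sufficiently small $s_0$ and then take $E$ sufficiently small. The constants $A$ and $c$ depend on neither choice.

Take a sequence of codes $\mathbb C=v+J$ with $P_e\le e^{-nE}$ whose rates tend to $C(E)$. Pass to a subsequence on which the profiles and normalized deficiencies converge to $(r,\alpha,\xi)$. By Theorem 2, $\ell(r)=C(E)\ge C^*(E)$.

**Step 1: Localization.** Inequality (5) and Lemma 3 at $s=0$ give (10) with $R=I$ and $\epsilon=0$. By Lemma 6,
$$C^*(E)\le\ell(r)\le C-c\,\xi_{\mathbf 1}.$$
As $E\downarrow0$, it follows that $\xi_{\mathbf 1}\to0$. By compactness, $(r,\alpha)$ also approaches the optimal set of $\mathrm{LP}(I)$. So (A2) gives $\eta>0$, depending only on the channel, such that $\sum_t\alpha_tV(t,\theta)\ge2\eta$ for all small $E$.

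Apply Lemma 5 with $\kappa=\sqrt{s_0}$. The resulting subgroup $J'$ satisfies
$$N\le Ad_{\mathbf 1},\qquad\log|J/J'|\le A\sqrt{s_0}\,d_{\mathbf 1},\qquad\nu:=\nu(A_0s_0)\le A\sqrt{s_0}\,d_{\mathbf 1}. \tag{15}$$
In particular, $\sum_{i:\,H_i'=H_i}V(t_i,\theta)\ge\eta n$ for small $E$ and large $n$.

**Step 2: Choice of a coset.** Fix $\theta$ and put
$$K=J_\theta\cap J',\qquad L_i=(H_i)_\theta\cap H_i',\qquad N_\theta=\#\{i:L_i\ne(H_i)_\theta\}.$$
Then $|J_\theta/K|\le|J/J'|$. Since $\pi_TK\le\pi_TJ_\theta$, we also have $d_\theta\le d(K|L)+N_\theta\log|G|$.

Choose a coset $\mathbb C'$ of $J'$ in $\mathbb C$ uniformly, and let $t_i'$ be its coordinate ranges. By (A1), different cosets of $L_i$ have different average output states. Hence
$$\mathbb E\sum_iI(t_i',L_i)=\sum_iI(t_i,L_i)\le\sum_iI(t_i,\theta)-cN_\theta.$$
By Markov's inequality, the random sum exceeds its mean by at most $1$ with probability at least $1/(n\log|G|+1)$. Also $\mathbb EP_e(\mathbb C')\le P_e(\mathbb C)$. We can therefore fix a coset in this event with
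$$P_e(\mathbb C')\le(n\log|G|+1)e^{-nE}.$$

Put $F(s)=\sum_iE_0(s;t_i',L_i)$. If $H_i'=H_i$, the $i$th term is exactly $E_0(s;t_i,\theta)$. For the other $N$ terms, use $E_0(s)/s=I+O(s)$. For all $0<s\le s_0$, this gives
$$\frac{F(s)}s\le\sum_i\frac{E_0(s;t_i,\theta)}s+As_0N-cN_\theta+1. \tag{16}$$

**Step 3: Choice of $s$.** The function
$$g(s)=F(s)-sF'(s)+A_1s\nu$$
is continuous and vanishes at $0$. For small $s_0$, every pair $(t,L)$ satisfies $E_0(s_0)-s_0E_0'(s_0)\ge V(t,L)s_0^2/4$. This follows from Taylor's theorem if $V>0$, and from Lemma 1 if $V=0$. By Step 1, $g(s_0)\ge\eta s_0^2n/4$.

Suppose that $E<\eta s_0^2/4$. For large $n$, choose $s\in(0,s_0]$ with $g(s)=nE-n^{3/4}$. Then (12) fails, so (13) holds, and
$$F'(s)=\frac{F(s)-nE+n^{3/4}}s+A_1\nu.$$
By (15), $g(s)\le Ans^2+A_1s\nu\le Ans\sqrt{s_0}$. So $s$ stays bounded away from zero. Along a subsequence it converges to some $s_\theta\in(0,s_0]$ with $E/s_\theta\le A\sqrt{s_0}$.

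Combining (13), (15) and (16),
$$\log|J_\theta|\le\sum_i\frac{E_0(s;t_i,\theta)-E}s+A\sqrt{s_0}\,d_{\mathbf 1}-c\big(N_\theta+d(K|L)\big)+o(n).$$
Put $R_{t,\theta}=(E_0(s_\theta;t,\theta)-E)/s_\theta$. Use the bound on $d_\theta$ from Step 2, divide by $n$, and pass to the limit:
$$\ell_\theta(r)\le\sum_t\alpha_tR_{t,\theta}+A\sqrt{s_0}\,\xi_{\mathbf 1}-c\,\xi_\theta. \tag{17}$$
For a given $\theta$, this derivation used (A2) only for that $\theta$.

**Step 4: Combining the subcodes.** Carry out Steps 2 and 3 for every $\theta$, along a common subsequence. We have $|R_{t,\theta}-I(t,\theta)|\le A\sqrt{s_0}$, and we may assume $c\le1$. For small $s_0$, Lemma 6 applies to (17) and gives
$$\ell(r)\le\mathrm{LP}(R)-(c-A\sqrt{s_0})\,\xi_{\mathbf 1}\le\mathrm{LP}(R).$$
Every pair feasible for $\mathrm{LP}(R)$ satisfies (4), with $s=s_\theta$ in the constraint for $\theta$. Therefore $C(E)=\ell(r)\le C^*(E)$. ∎
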